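# Gibbs Sampling with Stale Reads: From Correct Marginals to Serial Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synchronous Gibbs sampler has the wrong joint distribution, yet on two-colorable models its single variable marginals are correct. We determine how far this extends among samplers that apply ordinary Gibbs or block updates to possibly outdated values, on a schedule chosen independently of those values. On every connected graph we construct one binary ferromagnet that tests all such schedules. From a stationary start, a sampled value has the correct mean on this model exactly when the updates it depends on form a sequential Gibbs sampler. In that case it is correct on every positive model on the graph. Consequently, if every variable is redrawn in every round from values at most $D$ rounds old, correct marginals for all positive models are attainable if and only if the graph is $(D+1)$-colorable. We also bound the convergence rate of every parallel single-site schedule on the test model in terms of the fractional chromatic number, and we construct graphs on which a schedule beats every Chromatic sampler on this model by an arbitrarily large factor. Finally, we show that the Synchronous sampler overestimates every magnetization of every connected, non-bipartite Ising ferromagnet with positive fields.

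## 1 INTRODUCTION

A parallel Gibbs sampler must either wait for the neighbors of a variable or read outdated values. Gonzalez, Low, Gretton and Guestrin [2011] gave two samplers that wait. Their **Chromatic** sampler separates conflicting updates with a graph coloring, and their **Splash** sampler separates blocks with locks. Both are serializable, meaning that they reproduce a sequential execution.

The same paper shows that waiting is not always needed. The **Synchronous** sampler redraws all variables at once. On a two-colorable model it splits into two Chromatic chains, so its single variable marginals are correct (their Theorem 3.2 and Corollary 3.4; see also Lebowitz et al. [1990] for the square lattice). Marginals are often all that an application needs. One might therefore hope that on other graphs some pattern of outdated reads would make the errors cancel.

Later work has mostly bounded these errors from above. De Sa et al. [2016] exhibit biased asynchronous samplers and bound the bias under weak dependence, and Daskalakis et al. [2018] extend such bounds to functions of many variables. For Gaussian models, Johnson et al. [2013] show that stable Hogwild samplers have correct means even when their covariances are wrong. We know of no earlier necessary condition for correct marginals that covers all schedules.

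In this work we show that serializability is that condition, for schedules that do not depend on the sampled values. We construct a **test model** on which every conflict between updates moves the marginals downstream of it in the same direction, so that nothing can cancel. The result covers connected blocks and arbitrary delays, and it gives a converse to the correctness arguments for both coloring and locking.

We then use the test model to measure the cost of correctness. A sampler that redraws every variable in every round needs staleness exactly $\chi-1$, where $\chi$ is the chromatic number. With less, a single pairwise model makes all of its marginals almost entirely wrong. For convergence time on the test model, our lower bound involves the fractional chromatic number, and an example shows that it cannot be replaced by $\chi$. For the Synchronous sampler on ferromagnets with positive fields, a separate argument determines the sign of the bias at every temperature.

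Our lower bounds concern unmodified Gibbs updates with fresh randomness. They do not apply to methods that alter the conditionals [Dai Pra et al., 2012], add auxiliary variables [Mescheder et al., 2016], reject updates [Terenin et al., 2020], or recompute updates with the same random seeds [Liu and Yin, 2022].

## 2 THE STALE GIBBS SAMPLER

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and maximum degree $\Delta$. A **model** on $G$ is a strictly positive distribution $\pi$ of finite-valued variables $(x_i)_{i\in V}$ whose Markov random field is a subgraph of $G$. A **block** is a nonempty connected set $S\subseteq V$, and $\partial S$ is the set of its outside neighbors.

A **schedule** is a sequence of updates $u=1,2,\dots$, preceded by an update $0$ that writes the initial state, so $S_0=V$. Each update $u\ge 1$ has a block $S_u$. For each $j\in\partial S_u$ it also has a **source** $s(u,j)<u$ whose block contains $j$.

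> **Algorithm 1: The Stale Gibbs Sampler**
>
> For $u=1,2,\dots$, draw with fresh randomness
> $$(X^u_i)_{i\in S_u}\sim\pi\big(\,\cdot\mid x_j=X_j^{s(u,j)}\text{ for } j\in\partial S_u\big).$$

Simultaneous updates may be numbered in any order. The schedule may depend on the model. It may also be random if it is independent of the initial state and the sampling randomness, in which case we condition on it.

A **version** is a pair $(u,i)$ with $i\in S_u$. Let $\mathcal A_m(u)$ be the set of updates reached from $u$ by passing to a source at most $m$ times. The union of these sets is the **ancestry** of $u$. A pair of updates $(v,w)$ is a **conflict** if
$$s(v,j)<w<v\quad\text{for some } j\in\partial S_v\cap S_w .$$
In words, $v$ ignores a value written by $w$. We call $u$ **serial** if its ancestry contains no conflict. This is serializability in the database sense [Papadimitriou, 1979], restricted to the updates on which $u$ depends. The restriction matters: the Synchronous sampler has conflicts in every round, but on a two-colorable graph all of its updates are serial.

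We use three distances, with $\min\emptyset=\infty$:
$$K(u)=\min\{m:\mathcal A_m(u)\text{ contains a conflict}\},\qquad H(u)=\min\{m:0\in\mathcal A_m(u)\},$$
and $R(u)=\min\{K(u),H(u)\}$. We call $H$ the **depth** and $R$ the **serial radius**.

When $R=R(u)$ is finite, the **serialization** of $u$ is the schedule that runs only the updates in $\mathcal A_{R-1}(u)$, in order, each reading the latest available values. It is a sequential Gibbs sampler. The updates in $\mathcal A_{R-2}(u)$ keep their sources, so $u$ has depth at least $R$ in its serialization.

We use two classical inequalities [Friedli and Velenik, 2017]. The FKG inequality states that increasing functions are nonnegatively correlated under a positive log-supermodular distribution on $\{0,1\}^m$. It remains valid after conditioning on coordinates, and conditional means of increasing functions increase with the conditioned values. Griffiths' inequalities state that in an Ising ferromagnet with nonnegative fields, products of spins have nonnegative means and covariances.

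## 3 THE TEST MODEL

For $\lambda>0$, the test model on $\{0,1\}^V$ is
$$\pi_\lambda(x)\propto\prod_{i\in V}\lambda^{x_i}\prod_{ij\in E}2^{x_ix_j}.$$
It is log-supermodular. For small $\lambda$, the spins $1-2x_i$ form an Ising ferromagnet in a strong positive field. Write $m_T(x)=\prod_{i\in T}x_i$, $\rho(T)=\mathbf E_{\pi_\lambda}m_T$ and $\rho_i=\rho(\{i\})$. The property we need comes from the leading term of a Mayer expansion.

**Lemma 3.1 (Positive Coefficients).** *There is $\lambda_0(G)>0$ such that, for $\lambda\le\lambda_0(G)$, every block $S$ and every nonempty $T\subseteq S$,*
$$\mathbf E_{\pi_\lambda}[m_T\mid x_{V\setminus S}]=\sum_{B\subseteq\partial S}a^S_{T,B}\,m_B(x)\qquad\text{with all }a^S_{T,B}>0 .$$
*For single-site blocks the condition $\lambda\le4^{-\Delta-1}$ suffices, and it gives $a^S_{T,B}\ge\lambda/2$.*

*Proof.* Let $e(A)$ count the edges inside $A$, and let $z^A=\prod_{i\in A}z_i$. Put $Z(z)=\sum_{A\subseteq S}2^{e(A)}z^A$, and let $Z_T$ be the same sum restricted to $A\supseteq T$. Near zero, expand $F=Z_T/Z=\sum_\alpha b_\alpha z^\alpha$ over multi-indices $\alpha$.

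Call $A$ *admissible* if $T\subseteq A\subseteq S$ and every component of $G[A]$ meets $T$. Suppose we set $z=0$ outside some set $A$. Then $F$ vanishes if $T\not\subseteq A$, and the variables of any component that misses $T$ cancel from the ratio. Hence $b_\alpha=0$ unless the support of $\alpha$ is admissible.

For $A\supseteq T$, let $N(A)$ count the spanning subgraphs of $G[A]$ in which every component meets $T$. The number $2^{e(A)}$ counts all spanning subgraphs. Splitting a subgraph into its components that meet $T$ and the rest gives
$$Z_T\equiv\Big(\sum_{A\supseteq T}N(A)z^A\Big)Z\pmod{z_i^2,\ i\in S}.$$
So if $\alpha$ is the indicator of an admissible set $A$, then $b_\alpha=N(A)\ge1$.

The conditional expectation is $F$ evaluated at $z_i=\lambda\prod_{j\in\partial S,\,j\sim i}2^{x_j}$. Let $\alpha[j]=\sum_{i\in S,\,i\sim j}\alpha_i$. Since $2^{\alpha[j]x_j}=1+(2^{\alpha[j]}-1)x_j$,
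$$a^S_{T,B}=\sum_\alpha b_\alpha\lambda^{|\alpha|}\prod_{j\in B}\big(2^{\alpha[j]}-1\big).$$
A term can be nonzero only if its support is admissible and has a neighbor of every $j\in B$. Such sets exist, because $S$ is one. The terms of lowest degree are the indicators of the smallest such sets, and they are all positive. Thus each of the finitely many coefficients is positive for small $\lambda$.

For a single site $F=z/(1+z)$. If $\lambda\le4^{-\Delta-1}$, then
$$|a^S_{T,B}-\lambda|\le\sum_{k\ge2}(2^\Delta\lambda)^k\le2\cdot4^\Delta\lambda^2\le\lambda/2.\qquad\square$$

Positive coefficients let us follow moments backward through a schedule, as in the duality theory of spin systems [Holley and Stroock, 1979]. The key observation is that outdated reads add a term of fixed sign to this recursion. Part (b) below uses the backward exploration familiar from perfect simulation [Ferrari et al., 2002]. A bound with an infinite exponent is read as zero.

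**Theorem 3.2 (Correct Marginals and Serial Ancestry).** *Fix $G$ and $\lambda\le\lambda_0(G)$.*

*(a) There is $\eta\in(0,1)$ such that on the test model, for every schedule and every version $(u,i)$ with $u\ge1$,*
$$\rho_i-\mathbf EX^u_i\ \ge\ \begin{cases}\eta^{2K(u)+2}&\text{if }X^0\sim\pi_\lambda,\\ \eta^{2R(u)+2}&\text{if }X^0=0.\end{cases}$$

*(b) For every model $\pi$ on $G$ there is $\delta\in(0,1)$ such that, for every schedule, initial state and $u\ge1$,*
$$\|\mathrm{Law}(X^u)-\pi_{S_u}\|_{\rm TV}\le(1-\delta^n)^{\lfloor(R(u)-1)/n\rfloor}.$$
*If $X^0\sim\pi$, then $R(u)$ may be replaced by $K(u)$.*

*In particular, from a stationary start the following are equivalent: $X^u_i$ has the correct mean on the test model; $u$ is serial; $X^u$ has the correct law on every model.*

*Proof.* For a finite set $U$ of versions, let $L(U)$ be the set of their variables. Suppose the latest update occurring in $U$ is $v\ge1$. We write $S=S_v$ and $T=\{j:(v,j)\in U\}$, and we let $U'$ be $U$ without the versions of $v$. For $B\subseteq\partial S$, put
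$$U_B=U'\cup\{(s(v,j),j):j\in B\}.$$

**(a)** Define the deficit
$$\operatorname{def}(U)=\rho(L(U))-\mathbf E\prod_{(w,j)\in U}X^w_j .$$
Condition on all updates before $v$. By Lemma 3.1, the expected product over $U$ is the sum over $B$ of $a^S_{T,B}$ times the expected product over $U_B$. With $L'=L(U')$, the same lemma gives
$$\sum_Ba^S_{T,B}\,\rho(L'\cup B)=\mathbf E_{\pi_\lambda}\big[m_{L'}\,\mathbf E[m_T\mid x_{V\setminus S}]\big]=\rho(L'\cup T)-\gamma_S(T,L'),$$
where $\gamma_S(T,L')=\mathbf E_{\pi_\lambda}\operatorname{Cov}(m_T,m_{L'}\mid x_{V\setminus S})$. Subtracting,
$$\operatorname{def}(U)=\gamma_S(T,L')+\sum_{B\subseteq\partial S}a^S_{T,B}\operatorname{def}(U_B).\tag{3.1}$$
By FKG, $\gamma_S\ge0$. If $U$ contains only initial versions, its deficit is zero for the stationary start and nonnegative for the zero start. By induction on the latest update, all deficits are nonnegative.

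Next, $\gamma_S(\{l\},\{j\})>0$ for all $l,j\in S$. For $l=j$ it is an expected conditional variance. Otherwise, condition further on all variables outside a shortest path from $l$ to $j$ in $G[S]$. By FKG and the law of total covariance, this cannot increase the expected covariance. The path is now a two-state Markov chain with strictly positive correlation at each step, so its ends are positively correlated.

Let $\eta$ be the minimum of these numbers $\gamma_S(\{l\},\{j\})$, the coefficients $a^S_{T,B}$, and the marginals $\rho_j$. Eq. (3.1) gives
$$\operatorname{def}(U)\ge\eta\operatorname{def}(U_B)\quad\text{for every }B.\tag{3.2}$$

Suppose $K=K(u)<\infty$. Take a conflict $s(v,j)<w<v$ with $j\in\partial S_v\cap S_w$ and $v,w\in\mathcal A_K(u)$. Choose two chains of versions starting at $(u,i)$, in which each version is read by the update of the preceding one. The first chain reaches $v$ in at most $K$ reads and then ends at $(s(v,j),j)$. The second ends at some $(w,l)$ after at most $K$ reads.

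Place a token at the start of each chain, and let $U$ be the set of token positions. While the latest update in $U$ is later than $w$, advance every token on that update by one read. Each such move replaces $U$ by some $U_B$. All positions except the two endpoints are later than $w$, so after at most $2K+1$ moves
$$U=\{(w,l),\ (s(v,j),j)\}.$$
By Eq. (3.1), this set has deficit at least $\gamma_{S_w}(\{l\},\{j\})\ge\eta$. Eq. (3.2) now gives $\operatorname{def}(\{(u,i)\})\ge\eta^{2K+2}$ for either start.

For the zero start we may also move one token along $H(u)$ reads to an initial version, whose deficit is at least $\eta$. This gives the bound $\eta^{H(u)+1}$, which completes (a).

**(b)** Call $U$ *proper* if it has at most one version of each variable. For a proper $U$ and a $[0,1]$-valued function $f$ of its variables, let $e(U,f)$ be the mean of $f$ on these versions minus $\mathbf E_\pi f$. Then $|e|\le1$ and $e(\emptyset,f)=0$.

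By positivity there is $\delta\in(0,1)$ such that every block conditional is $\delta$ times the uniform law plus $1-\delta$ times another law. Suppose that $L(U')\cap S=\emptyset$ and that $U_{\partial S}$ is proper. Integrating out the block, both in the sampler and under $\pi$, gives
$$e(U,f)=\delta\,e(U',f_0)+(1-\delta)\,e(U_{\partial S},f_1)\tag{3.3}$$
for $[0,1]$-valued functions $f_0,f_1$. We view this as a random exploration. It starts from all versions of $u$ and moves to $U'$ with probability $\delta$, and to $U_{\partial S}$ otherwise.

We check that the first $R(u)-1$ steps are valid. At step $m=0,1,\dots$, the latest update $v$ lies in $\mathcal A_m(u)$. Each $(w,j)\in U'$ has $w=s(v',j)<v$ for a previously explored update $v'>v$. The conditions for Eq. (3.3) can fail in three ways:

- If $j\in S$, then $(v',v)$ is a conflict.
- If $j\in\partial S$ and $w<s(v,j)$, then $(v',s(v,j))$ is a conflict.
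- If $j\in\partial S$ and $w>s(v,j)$, then $(v,w)$ is a conflict.

Each of these conflicts lies in $\mathcal A_{m+1}(u)$. So for $m\le R(u)-2$ none occurs, and also $v\ne0$.

A proper set has at most $n$ elements, so $n$ consecutive moves to $U'$ empty it. The exploration therefore survives $R(u)-1$ steps with probability at most the stated bound, which bounds $|e|$ for every $f$. For a stationary start, $e(U,f)=0$ also when $v=0$, so only conflicts limit the exploration. $\square$

The theorem shows what the Markov blanket locks of the Splash sampler prevent. Suppose two disjoint Splashes joined by an edge are sampled from the same state. On the test model with a stationary start, every later value that depends on both is biased, however the remaining updates are scheduled. Averaging over time or over random schedules cannot cancel such errors.

**Corollary 3.3 (Ergodic Averages).** *Consider a possibly random schedule with designated updates $u_1,u_2,\dots$ that write variable $i$. For $\lambda\le\lambda_0(G)$, the following are equivalent as $m\to\infty$.*

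1. *On the test model started at zero, $\frac1m\sum_{t\le m}\mathbf EX_i^{u_t}\to\rho_i$.*
2. *For every fixed $r$, $\frac1m\sum_{t\le m}\mathbf P(R(u_t)\le r)\to0$.*
3. *On every model and from every start, $\frac1m\sum_{t\le m}\mathrm{Law}(X_i^{u_t})\to\pi_i$.*

*Proof.* By Theorem 3.2(a), the bias in (1) is at least $\eta^{2r+2}$ times the average in (2). So (1) implies (2). Theorem 3.2(b) shows that (2) implies (3), and (1) is a special case of (3). $\square$

Almost sure convergence of the ergodic averages implies (1) by bounded convergence, so it too requires (2).

For single-site updates the constants need not depend on $n$. In the next proposition and throughout Section 4, the test model has
$$\lambda=4^{-\Delta-1},\qquad\text{and we put}\qquad\theta=\Delta2^\Delta\lambda\le1/8 .$$

**Proposition 3.4 (Single-Site Bounds).** *For single-site schedules on this model, Theorem 3.2(a) holds with $\eta=\theta^3$. From every start, $|\mathbf EX^u_i-\rho_i|\le\theta^{R(u)}$. Changing the start changes $\mathbf EX_i^u$ by at most $\theta^{H(u)}$.*

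*Proof.* Every conditional probability of a one lies between $\lambda/(1+\lambda)$ and $\theta/\Delta$. So the conditional variances and the marginals are at least $\lambda/2$, as are the coefficients in Lemma 3.1. The first claim follows because $\Delta^3\le8\cdot2^\Delta$ gives $\theta^3\le\lambda/2$.

Couple two runs by using the same uniform random number for each update. An update can disagree only if its number is at most $\theta/\Delta$. If it has the same sources in both runs, one of the values it reads must also disagree. Its disagreement probability is then at most $\theta$ times the largest disagreement probability among those values. Applied to two starts, this gives $\theta^{H(u)}$.

Now compare the given run with the serialization of $u$ started from $\pi_\lambda$, in which $X_i^u$ has mean $\rho_i$. Updates at distance $R(u)-1$ disagree with probability at most $\theta$, and closer updates keep their sources. This gives $\theta^{R(u)}$. $\square$

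## 4 THE COST OF CORRECT MARGINALS

A **parallel schedule** groups single-site updates into rounds $1,2,\dots$, with each update reading only from earlier rounds. The initial state is round $0$. Two updates of adjacent variables in the same round always conflict. We write $G_r(i)$ for the subgraph induced by the vertices within distance $r$ of $i$.

### 4.1 Staleness

A **$D$-stale sampler** updates every variable once in every round $t$, and reads only from rounds $t-D$ and later. Its delays may vary with the edge and the round. The Synchronous sampler is the case $D=1$. Write $X_i^{(t)}$ for the value drawn in round $t$.

> **Algorithm 2: The Staggered Sampler**
>
> Input: a proper coloring $c:V\to\{0,\dots,D\}$.
>
> In round $t$, update all variables. Variable $i$ reads neighbor $j$ from round $\max\{0,\,t-d_{ij}\}$, where $d_{ij}=(c_i-c_j)\bmod(D+1)$.

**Theorem 4.1 (Optimal Staleness).** *Let $D\ge1$.*

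*(a) If $G$ is $(D+1)$-colorable, Alg. 2 is $D$-stale and consists of $D+1$ Chromatic chains that are independent given the initial state. Its marginals converge to the correct ones on every model.*

*(b) Otherwise, fix $i$ and let $r$ be the least radius for which $G_r(i)$ is not $(D+1)$-colorable. On the test model, every $D$-stale sampler satisfies, from every start and for all $t>rD$,*
$$\rho_i-\mathbf EX_i^{(t)}\ge\theta^{6rD+6}-\theta^{t/D}.$$
*Conversely, some $D$-stale sampler has $|\rho_i-\mathbf EX_i^{(t)}|\le\theta^r$ for all $t\ge rD$.*

*Proof.* In any $D$-stale sampler, an update in round $t$ has depth at least $t/D$.

(a) Each $d_{ij}$ lies in $\{1,\dots,D\}$. Assign the update of $i$ in round $t$ to the class $(t-c_i)\bmod(D+1)$. Each class cycles through the colors, and each update reads the latest values written by its own class, or else the initial values. So all updates are serial, and Theorem 3.2(b) gives convergence.

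(b) Let $u$ be the update of $i$ in round $t$, and put $t_0=t-rD\ge1$. We claim that $K(u)\le rD$. Suppose not. Each read goes back at least one round, so there is no conflict among the ancestors of $u$ in rounds $t_0$ and later.

Following a shortest path from $i$ shows that every $j\in G_r(i)$ has an update among these ancestors. Let $\tau_j\ge t_0$ be the first round in which it has one. If $j$ and $l$ are adjacent, then $\tau_j\ne\tau_l$, since there is no conflict.

Say $\tau_j<\tau_l$. The update of $j$ in round $\tau_j$ reads $l$ from an ancestor of $u$ in a round before $\tau_l$. By the choice of $\tau_l$, that round is before $t_0$. The staleness bound then gives $\tau_j-t_0\le D-1$. Hence
$$j\mapsto\min\{\tau_j-t_0,\ D\}$$
is a proper $(D+1)$-coloring of $G_r(i)$, a contradiction. The lower bound now follows from Proposition 3.4, by comparison with the stationary start.

For the converse, color $G_{r-1}(i)$. Use the delays of Alg. 2 on its edges and delay one elsewhere. For $t\ge rD$, the set $\mathcal A_{r-1}(u)$ lies inside this ball and inside one class, and it does not contain $0$. So $R(u)\ge r$, and Proposition 3.4 applies. $\square$

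Thus, on graphs of bounded degree, the smallest achievable limiting bias at $i$ on the test model is $e^{-\Theta(r)}$. With larger alphabets the failure becomes almost total.

**Corollary 4.2 (Failure Below the Threshold).** *Suppose $\chi(G)>D+1$, and let $\varepsilon>0$. There is a pairwise model on $G$ such that every $D$-stale sampler, from every start, satisfies $\|\mathrm{Law}(X_i^{(t)})-\pi_i\|_{\rm TV}\ge1-\varepsilon$ for every $i$ and all large $t$.*

*Proof.* By Theorem 4.1(b), there is $b>0$ such that $\mathbf EX_i^{(t)}\le\rho_i-2b$ on the test model for all large $t$, uniformly over variables, samplers and starts. Take $M$ independent copies of the test model, and regard the $M$ bits at each vertex as one variable. Given the schedule and the start, the copies evolve independently.

Consider the event that at most $(\rho_i-b)M$ of the bits at $i$ are ones. By Hoeffding's inequality it has probability at least $1-e^{-2b^2M}$ under the sampler and at most $e^{-2b^2M}$ under the model. Take $M$ large. $\square$

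### 4.2 Running Time

We now allow any number of updates per round and unlimited staleness. By Proposition 3.4, the bias on the test model from the zero start lies between $\theta^{6R+6}$ and $\theta^R$. So the question is how quickly the serial radius can grow.

The fractional chromatic number $\chi_f$ is the infimum of $a/b$ over lists of $a$ independent sets that cover every vertex at least $b$ times. Such covers also bound the concurrency of neighbor-exclusive schedules [Barbosa and Gafni, 1989].

**Theorem 4.3 (Parallel Speed Limit).** *In any parallel schedule, an update $u$ of variable $i$ in round $t$ satisfies, for every $r\ge1$,*
$$t\ge\big(\chi_f(G_r(i))-1\big)\big(R(u)-r\big).$$
*In the Chromatic sampler with $k$ colors, one color per round, $R(u)\ge t/(k-1)$.*

*Proof.* The Chromatic sampler has no conflicts, and each read goes back at most $k-1$ rounds. This proves the second claim.

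For the first, pass to the serialization of $u$. Since $\mathcal A_{R(u)-1}(u)$ has no conflict, the variables it updates in the successive rounds form independent sets $I_1,\dots,I_t$.

Let the *height* $\phi_j$ be the depth of the latest update of $j$ in the serialization. Heights start at zero, and updating $j$ sets $\phi_j=1+\min_{l\sim j}\phi_l$. By induction, heights never decrease and adjacent heights differ by at most one. An update therefore raises a height by at most two. At the end $\phi_i\ge R(u)$, so every vertex of $G_r(i)$ has height at least $b=R(u)-r$. We may assume $b\ge1$.

For $1\le h\le b$, let $J_h$ be the set of vertices of $G_r(i)$ whose height never equals $h$. Such a vertex jumps from $h-1$ to $h+1$, and at that moment all its neighbors have height exactly $h$. So $J_h$ is independent.

For each $h$, a vertex of $G_r(i)$ either belongs to $J_h$ or reaches height $h$ in some round, and it reaches different heights in different rounds. Thus $I_1,\dots,I_t,J_1,\dots,J_b$ cover each vertex of $G_r(i)$ at least $b$ times. Hence $t+b\ge b\,\chi_f(G_r(i))$. $\square$

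To bring the bias of a version of $X_i$ down to $\theta^\ell$ on the test model from the zero start, every parallel schedule therefore needs at least
$$\big(\chi_f(G_r(i))-1\big)(\ell/6-r-1)$$
rounds. The Chromatic sampler needs at most $(k-1)\ell+k$. If $i$ lies in a $k$-clique, as in the four-colored grid with diagonal edges, the Chromatic sampler has exactly the best asymptotic growth rate of $R$. Its running time on this model is then optimal up to an absolute constant for large $\ell$.

On general graphs, however, the factor $k$ can be avoided.

**Proposition 4.4 (Faster Than Every Coloring).** *For every $k\ge2$ and $\varepsilon\in(0,1)$, there are a connected graph with $\chi>k$, a constant $C$, and a parallel schedule without conflicts in which, after $t\ge C$ rounds, the latest update of every variable has $R\ge(1-\varepsilon)t-C$. Every Chromatic sampler on this graph has $R\le2\lceil t/k\rceil$ after $t$ rounds.*

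*Proof.* Choose integers $L\ge2$ and $M\ge k$ with $(L-1)(M-k+1)\ge(1-\varepsilon)LM$. Take unit vectors $e_1,\dots,e_M\in\mathbb R^k$, any $k$ of which are linearly independent. By compactness there is $\beta>0$ such that every unit vector $y$ has $|\langle y,e_j\rangle|>2\beta$ for at least $M-k+1$ indices $j$.

Join unit vectors $y,y'$ when $\|y+y'\|<\beta/(LM)$. This is a Borsuk graph, and its chromatic number exceeds $k$ by the Borsuk–Ulam theorem [Matoušek, 2003]. A graph is $k$-colorable if all its finite subgraphs are [de Bruijn and Erdős, 1951]. So we may take $G$ to be a finite connected subgraph with $\chi>k$.

The schedule repeats a period of $M$ phases with $L$ rounds each. Phase $j$ alternately updates the independent sets $\{y:\langle y,e_j\rangle>\beta\}$ and $\{y:\langle y,e_j\rangle<-\beta\}$. Every update reads the latest values.

Follow any chain of reads from a version that is current at the end of a period back to the first version written before that period. The chain has at most $LM$ reads. If it starts at variable $y$, its variables therefore lie alternately within $\beta$ of $y$ and of $-y$.

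Consider a phase with $|\langle y,e_j\rangle|>2\beta$. During this phase each variable of the chain is updated in every second round, and consecutive variables have opposite parities. So the chain enters the phase in one of its last two rounds and then moves back one round at a time. It visits at least $L-1$ updates there. Hence the minimum height grows by at least $(L-1)(M-k+1)$ per period, and $C=LM$ works.

In a Chromatic sampler, each variable is updated at most $\lceil t/k\rceil$ times. Reading back and forth along one edge reaches the initial state within $2\lceil t/k\rceil$ reads. $\square$

By Proposition 3.4, this schedule reaches high accuracy on the test model, from the zero start, $\Omega(k)$ times sooner than any Chromatic sampler.

## 5 THE SYNCHRONOUS SAMPLER ON FERROMAGNETS

We now consider Ising models
$$\pi(\sigma)\propto\exp\Big(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big),\qquad\sigma\in\{\pm1\}^V,$$
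with all $J_{ij}>0$ and all $h_i>0$. In spin variables, Theorem 3.2 says that conflicts raise the magnetization of the test model. On other ferromagnets a conflict can lower it.

**Example 5.1 (Reversed Bias).** Take a star with leaves $a,b,c$, couplings $J,J,2J$, and a fixed field $h>0$ at the center only. From a stationary start, redraw the center. Redraw $a$ from the new center and $b$ from the old center. Then redraw the center from the latest leaves. We compare this with the serial schedule in which $b$ also reads the new center.

The two runs can differ only if the old and new centers differ. As $J\to\infty$, the initial tie $\sigma_a=\sigma_b=-\sigma_c$ has probability $\Theta(e^{-4J})$, split equally between its two signs. The centers differ without a tie with probability $O(e^{-6J})$.

Let $p=1-q=e^h/(2\cosh h)$. Given a tie, the final mean tends to $p^2-q^2=p-q$ in the serial run, and to $p^3-q^3=(p-q)(1-pq)$ in the other. So the bias is negative for large $J$. By continuity it stays negative when the leaves have small positive fields.

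For the Synchronous sampler at stationarity this reversal never occurs. The proof uses the method of duplicate variables [Lebowitz, 1974]. It compares magnetizations on a graph and on its bipartite double cover. Ruozzi [2012] proved a comparison between graphs and their covers for partition functions.

**Theorem 5.2 (Synchronous Bias).** *Let $G$ be connected and not two-colorable, and let all couplings and fields be positive. Then the stationary law $\tilde\pi$ of the Synchronous sampler satisfies $\mathbf E_{\tilde\pi}\sigma_i>\mathbf E_\pi\sigma_i$ for every $i$.*

*Proof.* Consider the symmetric law of pairs $(\sigma,\sigma')$ proportional to
$$\exp\Big(\sum_{ij\in E}J_{ij}(\sigma_i\sigma_j'+\sigma_i'\sigma_j)+\sum_ih_i(\sigma_i+\sigma_i')\Big).\tag{5.1}$$
Its conditional law of $\sigma'$ given $\sigma$ is the Synchronous update, so its marginal is $\tilde\pi$ [Peretto, 1984]. We compare it with $\pi\otimes\pi$ through the disagreement set $A=\{j:\sigma_j\ne\sigma'_j\}$.

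On an induced subgraph, let $Z^h$ be the partition function with couplings $2J$ and fields $2h$. Let $Z^+$ and $Z^-$ be the partition functions with no field and couplings $2J$ and $-2J$. Under $\pi\otimes\pi$, the set $A$ has law
$$P(A)\propto Z^h(V\setminus A)\,Z^+(A).$$
Under Eq. (5.1), its law is $P$ reweighted by $W(A)=Z^-(A)/Z^+(A)$. In both cases the conditional mean of $\sigma_i$ given $A$ is the same function $M(A)$. It is zero for $i\in A$, and otherwise it is the magnetization at $i$ in the model defining $Z^h(V\setminus A)$. Therefore
$$\mathbf E_{\tilde\pi}\sigma_i-\mathbf E_\pi\sigma_i=\operatorname{Cov}_P(M,W)\big/\mathbf E_PW .$$

*The law $P$ is log-supermodular.* Up to a factor $2^{|V\setminus A|}$, restricting a ferromagnet to $A$ amounts to zeroing the couplings and fields not contained in $A$. The resulting parameter vector for $A\cap A'$ is the minimum of those for $A$ and $A'$. The vector for $A\cup A'$ is at least their maximum. By Griffiths' inequalities, the log partition function is increasing and supermodular in nonnegative parameters. So $Z^h$ and $Z^+$ are log-supermodular set functions, and hence so is $P$.

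*Both $M$ and $W$ are decreasing.* For $M$ this follows from Griffiths' inequalities. For $W$, put $p_{jl}=1-e^{-4J_{jl}}$ and expand each edge factor as
$$e^{\pm2J_{jl}\sigma_j\sigma_l}=e^{2J_{jl}}\big(1-p_{jl}+p_{jl}\mathbf 1\{\sigma_j=\pm\sigma_l\}\big).$$
Summing over spins shows that $W(A)$ is the probability that the open edges form a bipartite graph in the random-cluster model on $G[A]$ with cluster weight two. That model satisfies FKG [Grimmett, 2006], and passing to a subgraph amounts to conditioning the other edges to be closed. Being bipartite is a decreasing event, so $W$ decreases in $A$.

*The covariance is strictly positive.* Let $k$ be a vertex of a shortest odd cycle $C$. Then $W(C)<1=W(C\setminus\{k\})$, so $W$ depends on whether $k\in A$. So does $M$. Indeed, when $V\setminus A$ is a shortest path from $i$ to $k$, deleting $k$ strictly lowers $M$, because $h_k$ and the couplings along the path are positive.

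For $f\in\{M,W\}$, FKG and the positivity of $P$ now give
$$\mathbf E[f(A)\mid k\notin A]\ \ge\ \mathbf E[f(A\setminus\{k\})\mid k\in A]\ >\ \mathbf E[f(A)\mid k\in A].$$
Apply the law of total covariance, conditioning on whether $k\in A$. The conditional covariances are nonnegative by FKG, and the covariance of the conditional means is strictly positive. $\square$

## 6 CONCLUSION

For Gibbs schedules chosen independently of the sampled values, correct single variable marginals on all models require the same structure as correct samples: the updates behind each reported value must form a sequential chain, exactly or to growing depth. One binary model per graph detects every violation. The two-color result of Gonzalez et al. [2011] is therefore the first case of an exact threshold, in which staleness $D$ suffices precisely on $(D+1)$-colorable graphs. On the test model, their Chromatic sampler is optimal up to a constant when a clique forces all its colors, but it can be far from optimal on other graphs.

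The least asymptotic number of rounds per unit of serial radius lies between $\chi_f(G)-1$ and $\chi(G)-1$. We have not determined it for general graphs.
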